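# Choosing the Weights in Diffusion Methods for Classification on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion algorithm of Felzenszwalb and Svaiter computes a lower bound on the minimum energy of a Markov random field. The bound depends on a random walk that the user is free to choose. We ask how tight the best choice makes it. For Potts energies on the $n\times n$ grid, the uniform walk can miss the minimum by a factor of order $n$. We prove that the best possible worst-case factor is $n^{1/3}$, up to logarithms. The limitation holds for every walk and every discount, and two binary problems witness it. The matching walk circulates at many scales and works for any number of labels. The exponent is specific to memoryless walks in the plane. On three-dimensional grids the factor drops to $n^{o(1)}$, and in the plane one step of memory makes it polylogarithmic.

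## 1 Introduction

Labeling problems in image analysis are often solved by minimizing an energy with one cost for each pixel and one for each pair of adjacent pixels. Felzenszwalb and Svaiter [8] proposed a non-linear diffusion for such problems. It converges from any starting point, and its limit certifies a lower bound on the minimum energy.

The diffusion moves information along a random walk, and the certificate is valid whichever walk is used. We ask which walk gives the best certificate, and how good that certificate is.

### 1.1 Basic Definitions and Overview of Results

Let $G=(V,E)$ be a connected graph, and write $N(i)$ for the neighbors of $i$. A *Potts problem* consists of a finite label set $L$ and local costs $g_i:L\to[0,\infty)$. Its energy is
$$F(x)=\sum_{i\in V}g_i(x_i)+\sum_{\{i,j\}\in E}[x_i\ne x_j],\qquad F^*=\min_{x\in L^V}F(x).$$

Fix $p\in(0,1)$, $q=1-p$, and weights $w_{ji}\ge0$ with $\sum_{i\in N(j)}w_{ji}=1$. The diffusion map of [8] is
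$$(T\varphi)_i(a)=p\,g_i(a)+\sum_{j\in N(i)}\min_{a'\in L}\Big(\frac p2[a\ne a']+q\,w_{ji}\varphi_j(a')\Big).$$
It has a unique fixed point $\bar\varphi$, and it is shown in [8] that
$$B:=\sum_{i\in V}\min_a\bar\varphi_i(a)\le F^*.$$

**Definition 1.1.** The *gap* $\rho(w,p)\in[1,\infty]$ is the least factor such that $F^*\le\rho(w,p)B$ for every Potts problem on $G$. It is infinite if there is no such factor.

Throughout, $n\ge3$, and $c,C$ denote positive absolute constants that may change from line to line. Our main result is that on the $n\times n$ grid
$$c\Big(\frac n{\log n}\Big)^{1/3}\le\inf_{w,p}\rho(w,p)\le Cn^{1/3}(\log n)^C.$$

Section 3 proves the first inequality. It also shows that both kinds of weights used in the experiments of [8] have gap at least $cn$.

Section 4 proves the second inequality with explicit weights and any $p\le cn^{-3}$. The same method gives gap at most $\exp(C\sqrt{\log n})$ on the $n\times n\times n$ grid.

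Section 5 returns to the plane and lets the walk remember its previous vertex. This reduces the factor to $O(\log^6n)$.

Both $B$ and $F^*$ are monotone and homogeneous in the costs. The upper bounds therefore extend, with an extra factor $\kappa$, to pairwise costs that vanish on equal labels and otherwise lie in an interval $[\lambda,\kappa\lambda]$. This covers the restoration and stereo models of [8].

### 1.2 Examples

Take the $n\times n$ grid and $L=\{1,2\}$. In the *horizontal problem*, $g_i(1)=1$ on the left column, $g_i(2)=1$ on the right column, and all other local costs vanish. The *vertical problem* uses the bottom and top rows instead. Each row in the first problem, and each column in the second, costs at least 1. Hence $F^*=n$ for both.

We will see that $B$ is the rate at which two kinds of particles, released from opposite sides, meet and annihilate. Under the uniform walk this rate stays bounded as $n$ grows. A walk that always steps right, turning back at the last column, achieves a rate of order $n$ on the horizontal problem when $p$ is small. On the vertical problem it gives $B=0$.

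To do well on both problems, the walk must carry two streams across each other. A walk without memory can only do this by mixing them. Adjacent streams of width $b$ need length about $b^2$ to mix, and so they occupy area $b^3$. The constraint $b^3\le n^2$ suggests $B\approx n^{2/3}$. The proofs below make this picture precise.

### 1.3 Related Work

The paper [8] gives no approximation guarantee for $B$. Grim and Felzenszwalb [11] developed a version with messages on edges, proved that it converges, and described its beliefs on trees. Directed propagation also appears in semi-global matching and its variants [5, 6]. We know of no earlier bounds on the gap, for fixed or optimized weights.

Graph cuts [1] and linear programming [13] approximate Potts energies within a factor of 2. Our results do not improve on those methods. They determine what the map $T$ can certify.

It is well known that drift enhances diffusion, and the relation between the width and length of a mixing layer is classical [7]. Gaudillière and Landim [10] gave variational formulas for the capacities of non-reversible chains and compared them with the reversible ones. Fomin [9] showed that planarity constrains the hitting probabilities of every Markov chain. Electrical routing [12] also compares walks with cuts, but it measures net currents on edges, whereas $T$ limits the total traffic through a vertex.

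We borrow several standard ideas: Doob's conditioning, Maz'ya's dyadic truncation [15], three-dimensional wiring in the manner of Kolmogorov and Barzdin [14], and the lifting of Markov chains [2, 4].

## 2 Preliminaries

We use two facts from [8]. The map $T$ preserves the pointwise order, and $T^k\varphi\to\bar\varphi$ for every $\varphi$. Consequently,
$$\varphi\le T\varphi\implies\varphi\le\bar\varphi.\tag{1}$$

We also use the rounding of Kleinberg and Tardos [13]. Given probability vectors $\nu_i$ on $L$, there is a random labeling $x$ such that $x_i$ has law $\nu_i$ and
$$\Pr(x_i\ne x_j)\le\|\nu_i-\nu_j\|_1\quad\text{for all }i,j.\tag{2}$$

Write $(Wf)_j=\sum_iw_{ji}f_i$ and $\|\nabla f\|_1=\sum_{\{i,j\}\in E}|f_i-f_j|$. Let $\partial A$ be the set of edges with exactly one end in $A$.

A directed multigraph is *balanced* if in-degree equals out-degree at each vertex. For a function $f$ on its vertices with values in $[0,1]$, expanding the square gives
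$$\sum_{j\to i}(f_i-f_j)^2=2\sum_{j\to i}f_j(f_j-f_i)\le2\sum_j\Big|\sum_{i:\,j\to i}(f_i-f_j)\Big|.\tag{3}$$
Here arcs are counted with multiplicity.

We say that $A\subseteq V$ *separates* $f$ if it contains every $i\in V$ with $f_i=1$ and no $i$ with $f_i=0$.

**Lemma 2.1 (Pruning).** Suppose $f$ equals a constant plus $\sum_P\Delta_P\mathbf 1_P$, where each vertex lies in at most $D$ of the sets $P$. Then some $A$ separates $f$ and has
$$|\partial A|\le8D\sum_P\Delta_P^2|\partial P|.$$

*Proof.* Drop the terms with $|\Delta_P|\le1/(4D)$ to obtain $f'$. Then $|f'-f|\le1/4$ and $\|\nabla f'\|_1\le4D\sum_P\Delta_P^2|\partial P|$. For $t\in(1/4,3/4)$ the set $\{f'>t\}$ separates $f$. The average size of its boundary over this interval is at most $2\|\nabla f'\|_1$. ∎

## 3 Arbitrary Weights (Crossing Flows)

In this section $G$ is the $n\times n$ grid, and $w$ and $p$ are arbitrary. We first interpret the fixed point as a system of flows.

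**Lemma 3.1 (Annihilation).** For either problem of Section 1.2 there are numbers $\alpha_i\ge0$ with $\sum_i\alpha_i=B$ and the following property. For each label $a$ there are $r^a_i\in[\alpha_i,3]$ and $\theta^a_{ji}$ such that
$$r^a_i=g_i(a)+\sum_j\theta^a_{ji},\qquad0\le\theta^a_{ji}\le qw_{ji}(r^a_j-\alpha_j).$$

*Proof.* Write $\bar\varphi_j(a)=p(\beta_j+u^a_j)$ with $\min_au^a_j=0$. Put $\theta^a_{ji}=\min(\frac12,qw_{ji}u^a_j)$, and define $r^a_i$ by the displayed equation. Then $0\le r_i^a\le3$. The fixed point equation reads
$$\beta_i+u^a_i=r^a_i+q\sum_jw_{ji}\beta_j.$$
With $\alpha_i=\min_ar^a_i$ we get $u^a_i=r^a_i-\alpha_i$ and $\beta_i=\alpha_i+q\sum_jw_{ji}\beta_j$. Summing over $i$ gives $\sum_i\alpha_i=p\sum_i\beta_i=B$. ∎

The uniform weights and the color-based weights of [8] are covered by the next proposition, with $\kappa=1$ and $\kappa=101$ respectively.

**Proposition 3.2.** Suppose $w_{ji}=\kappa_{ji}/\sum_k\kappa_{jk}$, where $\kappa_{ij}=\kappa_{ji}\in[1,\kappa]$. Then $B\le9\kappa$ on the horizontal problem, so $\rho(w,p)\ge n/(9\kappa)$.

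*Proof.* Let $f$ be 0 on the left column, 1 on the right column, and satisfy $Wf=f$ elsewhere. Lemma 3.1 gives
$$\alpha_i\le g_i(a)+\sum_jw_{ji}u^a_j-u^a_i,\qquad u^a=r^a-\alpha\in[0,3].$$
Multiply by $f_i$ for $a=1$ and by $1-f_i$ for $a=2$, and sum. This yields $B\le3\|Wf-f\|_1$. The norm is at most twice the effective conductance between the two columns. That conductance is at most $\kappa n/(n-1)\le3\kappa/2$. ∎

For general weights we keep only the particles that eventually annihilate. Their motion stays close to the walk in relative entropy.

**Lemma 3.3.** Suppose $B\ge1$, and fix a label $a$. There are $\eta_{ji}\ge0$ and a probability vector $\sigma$, supported on the side where $g_i(a)=1$, such that
$$m_j:=\sigma_j+\sum_i\eta_{ij}=\frac{\alpha_j}B+\sum_i\eta_{ji}\le\frac3B,\qquad\sum_{j,i}\eta_{ji}\log\frac{\eta_{ji}}{m_jw_{ji}}\le\log n.$$

*Proof.* We omit the superscript $a$. A particle at a vertex $j$ with $r_j>0$ is absorbed with probability $\alpha_j/r_j$, moves to $i$ with probability $\theta_{ji}/r_j$, and is otherwise lost. Let $z_j$ be its probability of eventual absorption, with $z_j=0$ if $r_j=0$. Then
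$$r_jz_j=\alpha_j+\sum_i\theta_{ji}z_i.$$
Set $\eta_{ji}=\theta_{ji}z_i/B$ and $\sigma_j=g_j(a)z_j/B$. Both expressions for $m_j$ equal $r_jz_j/B$. Summing them over $j$ shows that $\sum_j\sigma_j=1$.

Whenever $\eta_{ji}>0$ we have $\eta_{ji}/(m_jw_{ji})\le z_i/z_j$. The entropy sum is therefore at most
$$\sum_{j,i}\eta_{ji}\log\frac{z_i}{z_j}=\sum_{j:\,z_j>0}\Big(\frac{\alpha_j}B-\sigma_j\Big)\log z_j\le\sum_{j:\,\sigma_j>0}\sigma_j\log\frac1{z_j}\le\log\frac nB.$$
The last step is Jensen's inequality. ∎

Suppose now that both problems have $B\ge1$. Lemma 3.3 gives four unit flows, indexed by $k=1,2,3,4$, with sources on the left, right, bottom and top. Flows 1 and 2 have the same sinks, and so do flows 3 and 4.

View each vertex as a square pixel, and let each source enter through the corresponding outer side of its pixel. Let $\xi^k_j\in\mathbb R^4$ list the net outflow of flow $k$ through the sides of pixel $j$, in counterclockwise order. From here on, write
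$$m_j=\sum_km^k_j,\qquad\xi_j=\sum_k\xi^k_j,\qquad t^k_j=\frac{m^k_j}{m_j},\qquad\epsilon_j=\sum_k\|\xi^k_j-t^k_j\xi_j\|_1.$$
Pixels with $m_j=0$ carry no flow and are omitted. The next lemma says that the four flows are nearly parallel.

**Lemma 3.4.** $\sum_j\epsilon_j^2/m_j\le C\log n$.

*Proof.* At pixel $j$, draw an index $k$ with probability $t_j^k$. Then draw an entry (a side) and an exit (a side or the sink), each in proportion to flow $k$. Let $J^{\rm in}_j$ and $J^{\rm out}_j$ be the mutual information of $k$ with the entry and with the exit.

Pinsker's inequality [3] bounds the $\ell_1$ distance between a joint law and the product of its marginals by $\sqrt{2J}$, where $J$ is the mutual information. Hence
$$\epsilon_j\le m_j\Big(\sqrt{2J_j^{\rm in}}+\sqrt{2J_j^{\rm out}}\Big).$$
It suffices to bound $\sum_jm_j(J_j^{\rm in}+J_j^{\rm out})$.

The quantity $J_j^{\rm out}$ is at most the average over $k$ of the relative entropy of the conditional exit law with respect to any fixed law. Choose the law with mass $n^{-2}$ on the sink and $(1-n^{-2})w_{ji}$ on the side leading to $i$. By Lemma 3.3,
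$$\sum_jm_jJ_j^{\rm out}\le4\Big(\log n+3n^2\log\frac1{1-n^{-2}}+\log n^2\Big)\le C\log n.$$

For $y\in[0,\infty)^4$ let $\mathcal H(y)=\sum_ky^k\log(\|y\|_1/y^k)$, so that $0\le\mathcal H(y)\le\|y\|_1\log4$. Each entry and each exit carries such a vector of four flow values, and
$$m_jJ_j^{\rm in}=\mathcal H(m_j^1,\dots,m_j^4)-\sum_{\text{entries of }j}\mathcal H.$$
The same formula holds for exits. Each directed edge is an exit of one pixel and an entry of another, so these terms cancel when we subtract the two sums. The sinks have total mass 4. Therefore
$$\sum_jm_jJ_j^{\rm in}\le\sum_jm_jJ_j^{\rm out}+4\log4.\qquad∎$$

On the other hand, planarity forces the flows to cross.

**Theorem 3.5.** For every $w$ and $p$, one of the two problems of Section 1.2 has $B\le Cn^{2/3}(\log n)^{1/3}$. Hence $\rho(w,p)\ge c(n/\log n)^{1/3}$.

*Proof.* Let $B_0$ be the smaller of the two bounds. We may assume $B_0\ge1$.

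The sinks cancel in $\zeta=\xi^1-\xi^2$ and $\zeta'=\xi^3-\xi^4$, so the entries of $\zeta_j$ and of $\zeta'_j$ sum to zero. Thus there are stream functions $\psi,\psi'$ on the pixel corners whose counterclockwise increments around pixel $j$ are $\zeta_j$ and $\zeta_j'$.

The map $(\psi,\psi')$ takes the boundary of pixel $j$ to a closed polygon of signed area $\omega(\zeta_j,\zeta_j')$, where
$$\omega(y,y')=\tfrac12\sum_{l<l'}(y_ly'_{l'}-y_{l'}y'_l).$$
It takes the boundary of the whole grid once around a unit square. Indeed, $\zeta$ carries one unit from left to right and nothing through the other two sides, and $\zeta'$ does the same from bottom to top. Signed areas add, so
$$\Big|\sum_j\omega(\zeta_j,\zeta'_j)\Big|=1.$$

The form $\omega$ is alternating, and $|\omega(y,y')|\le\frac12\|y\|_1\|y'\|_1$. Write $\zeta_j=\tau\xi_j+e$ and $\zeta'_j=\tau'\xi_j+e'$, with $|\tau|\le1$ and $\|e\|_1+\|e'\|_1\le\epsilon_j$. Since $\xi_j$ and $\zeta'_j$ have norm at most $2m_j$,
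$$|\omega(\zeta_j,\zeta'_j)|=|\omega(e,\zeta_j')+\tau\omega(\xi_j,e')|\le m_j\epsilon_j.$$
Finally $m_j\le12/B_0$, so Cauchy–Schwarz and Lemma 3.4 give
$$1\le\Big(\sum_jm_j^3\Big)\Big(\sum_j\frac{\epsilon_j^2}{m_j}\Big)\le\frac{Cn^2\log n}{B_0^3}.\qquad∎$$

## 4 Weights Defined by Networks (Multiscale Circulation)

In this section $G$ is the grid $[n]^d$, with $d\in\{2,3\}$. We first reduce the gap to a property of the linear operator $W$, and then construct weights with that property.

### 4.1 From Cuts to Labelings

For use in Section 5, we allow the diffusion to run on a graph $G'=(V',E')$ with $V\subseteq V'$. Boundaries and gradients always refer to $G$. Until Section 5 one can take $G'=G$.

**Lemma 4.1.** For a Potts problem on $G'$ there are probability vectors $\mu_i=(\mu_i^a)_{a\in L}$ such that
$$\sum_{i,a}\mu_i^ag_i(a)+\frac12\sum_a\delta_a\le B,\qquad\text{where }\delta_a=\sum_j\big(q(W\mu^a)_j-\mu^a_j\big)_+.$$

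*Proof.* Take any numbers $u_j^a\in[0,\frac12]$, and put
$$\alpha_i=\min_a\Big(g_i(a)+q\sum_jw_{ji}u_j^a-u_i^a\Big).$$
Solve $\beta_i=\alpha_i+q\sum_jw_{ji}\beta_j$, and let $\varphi_i(a)=p(\beta_i+u_i^a)$. Every minimum in $(T\varphi)_i(a)$ is attained at $a'=a$, and substitution gives $\varphi\le T\varphi$. By (1), $B\ge p\sum_i\beta_i=\sum_i\alpha_i$. Hence
$$B\ge\max_u\min_\mu\Big(\sum_{i,a}\mu_i^ag_i(a)+\sum_{j,a}u_j^a\big(q(W\mu^a)_j-\mu_j^a\big)\Big).$$
The minimax theorem lets us exchange the maximum and the minimum, which proves the lemma. ∎

**Definition 4.2.** Let $K\ge1$. The weights are *$K$-cutting* if the walk has a stationary measure $\pi$ with $1\le\pi_j\le12$, and every $f:V'\to[0,1]$ is separated by a set $A\subseteq V$ with
$$|\partial A|\le K\|Wf-f\|_1.$$

**Proposition 4.3.** Suppose the weights are $K$-cutting and $p\le1/(144K|V'|)$. Let $B$ be the bound for a Potts problem on $G'$. Let $F$ be the Potts energy on $G$ with the same local costs at the vertices of $V$. Then $F^*\le CK(\log n)B$.

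*Proof.* Take $\mu$ from Lemma 4.1. Fix a label $a$, and let $f^t=\min(\mu^a,t)$ for $t>0$. Pointwise,
$$Wf^t-f^t\le(qW\mu^a-\mu^a)_++pt.$$
The left side has $\pi$-weighted sum zero, so $\|Wf^t-f^t\|_1\le24(\delta_a+pt|V'|)$.

Separating $(f^{2t}-f^t)/t$ gives a set $A_t$ with $\{\mu^a\ge2t\}\cap V\subseteq A_t\subseteq\{\mu^a>t\}$ and
$$|\partial A_t|\le48K\delta_a/t+\tfrac12.$$
Since $|\partial A_t|$ is an integer, it is at most $M/t$, where $M=96K\delta_a$.

Define $\lambda^a=\sum_tt\mathbf 1_{A_t}$, with $t$ ranging over $\frac12,\frac14,\dots$. Then $\mu^a/2\le\lambda^a\le2\mu^a$ on $V$. In the sum $\sum_tt|\partial A_t|$, the terms with $t>M$ vanish, and those with $t\le M/|E|$ add up to at most $2M$. There are $O(\log n)$ other terms, each at most $M$. Therefore
$$\|\nabla\lambda^a\|_1\le CK\delta_a\log n.$$

Normalize by setting $\nu_i^a=\lambda_i^a/\sum_{a'}\lambda_i^{a'}$. The denominators are at least $\frac12$. Thus $\nu_i\le4\mu_i$ and $\|\nu_i-\nu_j\|_1\le4\|\lambda_i-\lambda_j\|_1$. The random labeling in (2) has expected energy at most
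$$4\sum_{i,a}\mu_i^ag_i(a)+CK\log n\sum_a\delta_a\le CK(\log n)B.\qquad∎$$

### 4.2 Networks and Refinements

A *network* is a balanced directed multigraph on a grid, with no isolated vertices. Its arcs join neighbors, and each grid edge carries at most one *pair* of opposite arcs and at most one further *single* arc.

A network defines weights: $w_{ji}$ is the fraction of the arcs leaving $j$ that go to $i$. The out-degrees form a stationary measure with values in $[1,12]$.

Let $y$ assign a value in $[0,1]$ to each arc. At a vertex $u$, define the imbalance and the oscillation by
$$I(u)=\sum_{e\text{ leaving }u}y(e)-\sum_{e\text{ entering }u}y(e),\qquad o(u)=\max_{e,e'\text{ at }u}|y(e)-y(e')|.$$
We use two rules repeatedly.

*Paths.* Given a path in the network, ignoring directions, the values of two arcs at its ends differ by at most the sum of $o$ over its vertices.

*Summation by parts.* For any function $\phi$ on the vertices,
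$$\sum_u\phi(u)I(u)=\sum_ey(e)\big(\phi(\text{tail of }e)-\phi(\text{head of }e)\big).\tag{4}$$
A pair on $\{u,u'\}$ contributes at most $|\phi(u)-\phi(u')|\min(o(u),o(u'))$ in absolute value.

Now let $\mathcal N$ be a network on $[m]^d$, and suppose $\lfloor m'/s\rfloor=m$. Cut $[m']$ into $m$ intervals of length $s$, adding the remainder to the last one. This divides $[m']^d$ into *blocks* $Q_v$, indexed by $v\in[m]^d$.

**Definition 4.4.** A network on $[m']^d$ *refines* $\mathcal N$ with scale $s$ and $b$ lanes if the following hold.

1. Each block induces a connected subnetwork.
2. The arcs between blocks are partitioned into sets $R(e)$, one for each arc $e=(u,v)$ of $\mathcal N$. The set $R(e)$ consists of $b$ single arcs from $Q_u$ to $Q_v$.

Values $y$ on the finer network induce values $\bar y$ on $\mathcal N$, by averaging over each $R(e)$. Their imbalance is $\bar I(v)=b^{-1}\sum_{Q_v}I$. We will construct refinements in which the oscillation of $\bar y$ satisfies, for all $y$ and $v$,
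$$\bar o(v)\le\frac2b\sum_{Q_v}|I|+C\Big(\frac1b\sum_{Q_v}o^2\Big)^{1/2}.\tag{5}$$

The next proposition shows why this is enough.

**Proposition 4.5.** Let $\mathcal N_k$ be a network on $[n_k]^d$ for $0\le k\le D$, with $n_0=n$ and $\mathcal N_D$ connected. For $k<D$, suppose $\mathcal N_k$ refines $\mathcal N_{k+1}$ with scale $s_k$ and $b_k$ lanes, and satisfies (5). Put $s_D=n_D$. Then the weights of $\mathcal N_0$ are $K$-cutting with
$$K=C^{D+1}\sum_{k=0}^Ds_k^{2d}\prod_{l<k}\frac{s_l^{d-1}}{b_l}.$$

*Proof.* Take $f:V\to[0,1]$ and let $\delta=\|Wf-f\|_1$. Give each arc of $\mathcal N_0$ the value of $f$ at its head. Call these values $y_0$, and let $y_k$ be the induced values on $\mathcal N_k$. Write
$$\mathcal E_k=\sum_{u\in[n_k]^d}\big(|I(u)|+o(u)^2\big).$$

At level 0 we have $I(j)=\pi_j(Wf-f)_j$ and $o(j)^2\le4\sum_{i:\,j\to i}(f_i-f_j)^2$. By (3), $\mathcal E_0\le C\delta$.

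If $\bar o\le X+Y$ with $X,Y\ge0$ and $0\le\bar o\le1$, then $\bar o^2\le2X+Y^2$. So (5) gives $\mathcal E_{k+1}\le C\mathcal E_k/b_k$, and
$$\mathcal E_k\le C^{k+1}\delta\Big/\prod_{l<k}b_l.$$

Arrange the vertices of all levels in a tree, in which the children of $v$ are the vertices of $Q_v$. Add a root whose block is $[n_D]^d$. For $u$ at level $k$, let $f(u)$ be the value of $y_k$ on some arc entering $u$. This agrees with $f$ at level 0. Give the root the value of any child.

For $u\in Q_v$ put $\Delta_u=f(u)-f(v)$. Both terms are averages of values on arcs incident to the connected block $Q_v$, so $|\Delta_u|\le\sum_{Q_v}o$. By Cauchy–Schwarz,
$$\sum_{u\text{ at level }k}\Delta_u^2\le(2s_k)^{2d}\mathcal E_k.$$

The pixels below a vertex $u$ at level $k$ form a box $P_u$ with $|\partial P_u|\le2d\prod_{l<k}(2s_l)^{d-1}$. On $V$ we have $f=f(\text{root})+\sum_u\Delta_u\mathbf 1_{P_u}$, and each pixel lies in $D+1$ of these boxes. Lemma 2.1 completes the proof. ∎

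### 4.3 Two-Dimensional Grids

We replace each arc by a ribbon of width $b$. The ribbons in a block run side by side for a length of order $b^2$.

**Lemma 4.6.** Let $d=2$ and let $r\ge1$ be an integer. Put $b=r^2$ and $s=300r^2(r+2)$. Whenever $\lfloor m'/s\rfloor=m$, every network on $[m]^2$ has a refinement on $[m']^2$ with scale $s$ and $b$ lanes that satisfies (5).

*Proof.* **Routing.** Divide the lower left $s\times s$ square of each block into *tiles* of side $3b$. Group the tiles into $(r+2)^2$ *patches* of $100\times100$ tiles. There are $r^2=b$ interior patches.

On each side of the square, the tiles in positions 40, 50 and 60 from the lower or left end are *slots*. Assign the arcs on each edge of $\mathcal N$ to distinct slots, using the same position in the two adjacent blocks. The enlarged blocks cause no difficulty, because no arcs cross their far sides.

We join the incoming slots to the outgoing slots by disjoint paths of tiles, each of which visits every interior patch.

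Number the slots $1,\dots,12$ counterclockwise from the lower left corner. Wire $k$ runs from slot $k$ straight inward to the $k$-th concentric ring of tiles. It then follows that ring clockwise until it reaches column 30 on the bottom side. The wires are disjoint, because ring $k$ is used only between that column and slot $k$.

The twelve wires now lie side by side and form a cable. Turn the cable upward in columns 13 to 24, into the empty region inside ring 12. Lead it through the interior patches row by row, in alternating directions, using nested right-angle turns.

Discard the wires of unused slots. At the end of the cable, repeatedly join an incoming wire to an adjacent remaining outgoing wire. Each join is a U-turn placed one tile beyond the previous one. Since $\mathcal N$ is balanced, this pairs all the wires.

**The network.** Divide each tile into nine $b\times b$ squares. In each tile of a path, take the central square and the two squares joining it to the entry and exit sides. Together these form the *ribbon* of the path. Cover it with $b$ parallel directed lanes of single arcs, nested at the turns. The arcs crossing between blocks form the sets $R(e)$. Finally, place a pair on every edge inside a block. The result is a refinement.

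**The estimate.** Fix a block $Q$ and a path with tiles $Z_1,\dots,Z_N$. Let $Y_t$ be the mean of $y$ over the $b$ ribbon arcs leaving $Z_t$, and let $Y_0$ be the mean over those entering $Z_1$. Thus $Y_0$ and $Y_N$ are the values of $\bar y$ at the two ends of the path.

On each $Z_t$ define
$$\phi(u)=\max\big(0,\;1-\operatorname{dist}_\infty(u,\text{ribbon}\cap Z_t)/b\big),$$
and let $\phi=0$ elsewhere. This function equals 1 on the ribbon and changes by at most $1/b$ along edges within a tile. It vanishes along the sides of a tile that the ribbon does not cross. It takes equal values at the two ends of any edge between consecutive tiles.

Apply (4) to the restriction of $\phi$ to $Z_1\cup\dots\cup Z_t$. The single arcs contribute exactly $b(Y_t-Y_0)$. The only pairs that contribute lie within a tile or join $Z_t$ to $Z_{t+1}$. Hence
$$b|Y_t-Y_0|\le\sum_Q|I|+\frac2b\sum_Qo+\sum_{Z_t}o.\tag{6}$$
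Restricting $\phi$ to the remaining tiles gives the same bound for $b|Y_N-Y_t|$.

Choose an interior patch $\Pi$ with $\sum_\Pi o\le b^{-1}\sum_Qo$. On each path choose a tile $Z_t\subseteq\Pi$. The tails of the arcs defining $Y_t$ form a horizontal or vertical segment of $b$ vertices in $\Pi$.

Any two such segments can be matched by $b$ walks in $\Pi$, each with four straight legs. The first leg runs perpendicular to the first segment and ends on the main diagonal of $\Pi$. The next two run along a row and a column and return to the diagonal. The last runs perpendicular to the second segment. On each leg the $b$ walks use distinct parallel lines. By the path rule, the chosen means $Y_t$ of any two paths differ by at most $(4/b)\sum_\Pi o$.

Combining this with (6), we obtain
$$\bar o(v)\le\frac2b\sum_Q|I|+\frac{10}{b^2}\sum_Qo.$$
Since $|Q|\le4s^2\le Cb^3$, Cauchy–Schwarz gives (5). ∎

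Each level loses a constant factor, so we choose the scales to keep the number of levels small.

**Theorem 4.7.** On the $n\times n$ grid there are weights $w$ such that $\rho(w,p)\le Cn^{1/3}(\log n)^C$ for all $p\le cn^{-3}$.

*Proof.* Start with $n_0=n$. Given $n_k$, let $s_k$ be the largest number of the form $300r^2(r+2)$ that is at most $n_k^{1/12}$, and put $n_{k+1}=\lfloor n_k/s_k\rfloor$. Stop at the first index $D$ for which there is no such number. Then $2\le n_D\le C$.

Consecutive admissible scales differ by a factor less than 6, and each is at least 900. Thus $s_k^2\ge n_k^{1/12}$ and $n_{k+1}\le n_k^{23/24}$. It follows that $D\le C\log\log n$.

Let $\mathcal N_D$ have a pair on every edge, and obtain $\mathcal N_{D-1},\dots,\mathcal N_0$ from Lemma 4.6. We have $s_l/b_l\le Cs_l^{1/3}$ and $\prod_{l<k}s_l\le n/n_k$. The $k$-th term of the sum in Proposition 4.5 is therefore at most
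$$C^ks_k^4(n/n_k)^{1/3}\le C^{k+1}n^{1/3}.$$
So the weights are $K$-cutting with $K\le Cn^{1/3}(\log n)^C$, and Proposition 4.3 applies. ∎

### 4.4 Three-Dimensional Grids

In three dimensions lanes can pass each other without touching. We can then mix them a few at a time.

**Lemma 4.8.** The conclusion of Lemma 4.6 holds for $d=3$, with $b=r^2$ and $s=6r$.

*Proof.* Divide the cube of side $s$ at the lowest corner of each block into $r^3$ *cells*, with local coordinates $\{-2,\dots,3\}^3$. A cell is a *junction* if its three indices sum to 0 modulo $r$. There are $b$ junctions, and each axis-parallel row of cells contains exactly one.

In each row of cells, mark one *main track* and two *side tracks*. In local coordinates, for the three directions, these are the lines
$$\text{main: }(*,0,0),\ (0,*,1),\ (1,1,*);\qquad\text{side: }(*,t,3),\ (3,*,t),\ (t,3,*),\quad t\in\{-2,-1\}.$$
All tracks are pairwise disjoint.

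Let $e=(u,v)$ be an arc of $\mathcal N$. In each of the $b$ rows parallel to $e$, lay a lane of single arcs from the junction of $Q_u$ to the junction of $Q_v$. A single arc of $\mathcal N$ uses the main track, and a pair uses the two side tracks.

At a junction, the two lanes of a pair end at adjacent vertices, and we join them by one arc. We extend the main lanes to the central cube $\{0,1\}^3$, which they reach at distinct vertices. Every set $S$ of vertices of this cube has at least $\min(|S|,8-|S|)$ boundary edges in the cube. By Menger's theorem, the incoming lanes can be joined to the outgoing lanes by edge-disjoint paths.

In a block $Q$, the junctions and the nonempty portions of lanes outside them are at most $19b$ disjoint connected sets. Grow these sets into a partition of $Q$ into connected parts. Place a pair on every edge inside a part, and on at most $19b$ further edges that make $Q$ connected. This is a refinement.

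Let $X$ consist of the vertices of the junctions and the ends of these further edges. Then $|X|\le Cb$. For an arc $e$ at $v$, let $Y_e$ be the mean of $y$ over the $b$ arcs by which its lanes enter or leave the junctions of $Q=Q_v$. Apply (4) to the indicator of the parts grown from the lanes of $e$. This gives
$$b|\bar y(e)-Y_e|\le\sum_Q|I|+6\sum_Xo.$$
Every junction meets exactly one lane of each arc at $v$. The path rule within the junctions gives $b|Y_e-Y_{e'}|\le\sum_Xo$. Hence
$$\bar o(v)\le\frac2b\sum_Q|I|+\frac{13}b\sum_Xo,$$
and Cauchy–Schwarz gives (5). ∎

**Theorem 4.9.** On the $n\times n\times n$ grid there are weights $w$ such that $\rho(w,p)\le\exp(C\sqrt{\log n})$ for all $p\le cn^{-4}$.

*Proof.* Let $r=\lceil\exp\sqrt{\log n}\,\rceil$. Put $n_{k+1}=\lfloor n_k/(6r)\rfloor$ as long as $n_k\ge12r$. This stops at some $D\le\sqrt{\log n}$, with $2\le n_D<12r$.

Start from a pair on every edge of $[n_D]^3$ and refine using Lemma 4.8. Since $s_l^2/b_l=36$, Proposition 4.5 gives $K\le C^{D+1}r^6$. Now apply Proposition 4.3. ∎

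## 5 Walks with Memory (Lifting)

Felzenszwalb and Svaiter suggest adding the previous vertex to the state, in order to use non-backtracking walks. We use the same state space, but we use the memory to travel in straight lines. Backtracking remains allowed.

Let $G$ be the $n\times n$ grid. The vertices of $G'$ are the directed edges of $G$, and $(i,j)$ is adjacent to every $(j,k)$. Given a Potts problem on $G$, give $(i,j)$ the local cost $g_j$, and let $B'$ be the bound computed by $T$ on $G'$. One iteration costs a constant factor more than it does on $G$.

The labeling $(i,j)\mapsto x_j$ has energy at most $8F(x)$. So $B'/8$ is a lower bound on $F^*$ for any weights.

**Theorem 5.1.** If $n$ is a power of two, there are weights on $G'$ such that, for every Potts problem on $G$ and all $p\le cn^{-3}$,
$$B'/8\le F^*\le C(\log n)^6B'.$$

*Proof.* Let $n=2^\ell$, and number rows and columns from 0. Define a directed graph $H$ on the pixels. It contains every unit arc pointing left or down. In row $z$, the *stops* are the last column and the columns divisible by $2^{z\bmod\ell}$. Consecutive stops are joined by a rightward arc. Upward arcs are defined in the same way, with rows and columns exchanged. The graph $H$ is balanced.

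Run the simple random walk on $H$, traversing each arc one pixel at a time. Each directed edge of $G$ is a step of exactly one arc. This therefore defines a doubly stochastic walk $W$ on $G'$. Identify each pixel $j$ with the last step of some arc entering $j$. By Proposition 4.3, it suffices to show that the weights are $C\ell^5$-cutting.

Take $f:V'\to[0,1]$, and let $\delta=\|Wf-f\|_1$. Let $\hat f_j$ be the mean of $f$ over the first steps of the arcs leaving $j$. Then $\sum_{j\in V}|f_j-\hat f_j|\le\delta$. For an arc $j\to i$, the value of $f$ at its first step differs from $\hat f_i$ by at most the sum of $|Wf-f|$ along the arc. By (3),
$$\sum_{j\to i\text{ in }H}(\hat f_i-\hat f_j)^2\le2\delta.\tag{7}$$

Let $P$ be a dyadic square of side $2^k$, and let $\mathcal E_P$ be the part of this sum over arcs inside $P$. We claim that
$$\operatorname{Var}_P\hat f\le C\ell^32^{-k}\mathcal E_P.\tag{8}$$

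Ignore the directions of arcs. Each pixel of $P$ is joined to the leftmost pixel of $P$ in its row by a path of $O(\ell^2)$ arcs that stays in $P$ and within distance $\ell$ of that row. If $2^k<\ell$, use the row itself. Otherwise, clear the lowest $k$ binary digits of the column number, starting with the least significant. To clear digit $t$, move vertically to a nearby row congruent to $t$ modulo $\ell$, and use one arc of length $2^t$.

Apply Cauchy–Schwarz along these paths and average over the $2^k$ rows. Each arc is near at most $C\ell$ rows. Thus two random pixels in a common random row have mean squared difference at most $C\ell^32^{-k}\mathcal E_P$. The same holds for columns. Joining two independent pixels through a row and a column proves (8).

For a dyadic square $P$ other than the whole grid, let $\Delta_P$ be the mean of $\hat f$ on $P$ minus its mean on the parent of $P$. Over the four children of a square, the values $\Delta_P^2$ add up to at most four times the variance on that square. By (7) and (8), summed over the $\ell$ levels,
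$$\sum_P\Delta_P^2|\partial P|\le C\ell^4\delta.$$
On $V$, the function $f$ is a constant plus
$$\sum_P\Delta_P\mathbf 1_P+\sum_j(f_j-\hat f_j)\mathbf 1_{\{j\}}.$$
The singletons add at most $4\delta$ to the sum in Lemma 2.1. That lemma gives a separating set with boundary at most $C\ell^5\delta$. ∎

## 6 Conclusion and Future Work

The choice of weights changes the quality of the diffusion bound by a power of the image size. On planar grids the best worst-case gap is $n^{1/3}$ up to logarithms, because streams that follow a common memoryless walk must mix in order to cross. A third dimension, or one step of memory, removes the polynomial loss. Several questions remain.

1. *Sharper estimates.* Theorems 3.5 and 4.7 differ by a power of $\log n$. We do not know whether a bounded gap is possible in three dimensions or with memory.

2. *Practical weights.* The constants in Section 4 are far too large for real images, and we have not optimized the range of $p$. The walk in Section 5 is simple enough to test.

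3. *Local decisions.* Our guarantees concern the lower bound and the labeling constructed in Proposition 4.3. They do not cover the labeling obtained by minimizing each $\bar\varphi_i$ separately.
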